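# The Learning Curve of the Random Walk Model of Text: Why Co-occurrence Counts Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora, Li, Liang, Ma and Risteski explained word embeddings with a loglinear model of text driven by a random walk. They proposed replacing Bayesian inference in this model by a low-rank fit to co-occurrence counts. We show that, with the right fit, this shortcut asymptotically costs nothing.

We solve the model with a Gaussian walk, $n$ words and growing dimension $d$, when the text length is any fixed multiple of the number $nd$ of parameters. Given the entire text, the posterior mean of the inner products of the word vectors is asymptotically determined by the top $d$ eigenvectors of one explicit co-occurrence matrix. We compute the exact limits of the least possible embedding error and of the least possible next-word cross-entropy. Both have a sharp threshold in the text length. Below it, no language model improves on word frequencies. Above it, a moving average of our embeddings is an asymptotically optimal language model.

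## 1 Introduction

Most methods for building word embeddings discard nearly all of their corpus. They record which pairs of words appear close together and fit vectors to that record (Deerwester et al., 1990; Mikolov et al., 2013; Pennington et al., 2014).

Arora et al. (2015; 2016) gave this practice a generative foundation. In their model a hidden context vector performs a random walk and emits the words whose vectors align with it. They showed that pair probabilities approximately encode inner products of word vectors. Their wider proposal was methodological: a closed form of this kind can stand in for Bayesian fitting, which is computationally daunting.

Their theorem concerns exact probabilities, that is, an infinite text. It does not say how much of a finite text's information the shortcut loses. A Bayesian learner can use word order and passages of any length, and it could conceivably do much better.

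We determine exactly what the Bayesian learner achieves, and we match it with an eigenvector computation on pair counts. The result gives the model's whole learning curve: an initial plateau, a sharp transition, and a final $1/T$ decay in the text length $T$. It also identifies an optimal context window and an optimal correction for rare words.

The proof never computes the posterior directly. We analyze our algorithm and show that it compresses a long text down to its entropy. A learner that did better at any stage would compress the text further, which is impossible.

## 2 Embeddings from a finite text: the questions and the answers

**Explanations at the population level:** Levy and Goldberg (2014), Arora et al. (2015) and Hashimoto et al. (2016) relate embeddings to limiting co-occurrence statistics, such as pointwise mutual information (PMI). Korchinski et al. (2025) derive linear analogies from the spectrum of such statistics.

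**Finite samples:** Xu et al. (2023) prove entrywise guarantees for low-rank PMI in the random walk model, for corpora so long that every pair of words co-occurs. Huang et al. (2018) recover a probability matrix of constant rank from a linear number of independent pairs, which is optimal up to constants. They ask whether embeddings can be recovered more accurately than by a low-rank approximation of the counts. Cagnetta and Christensen (2026) give the leading large-corpus term of the Bayesian learning curve in a finite topic mixture.

**Exact curves in other models:** Bayes-optimal errors are known for a matrix of fixed rank in additive Gaussian noise (Miolane, 2017). Pourkamali et al. (2023) study growing rank. Here the rank grows and one factor is a Markov chain. Each context is also observed through a single draw from a softmax, whose logits are too large to be linearized entry by entry.

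To our knowledge, two questions remain open.

**Question 1.** Exactly how well can the word vectors be learned, and the next word predicted, from a text of a given length?

**Question 2.** How much of this can be achieved efficiently from co-occurrence counts?

### 2.1 Our answers to Questions 1 and 2

Let the walk forget its position in about $L$ steps. Learning begins at

$$T=\text{const}\cdot nd^2/L,$$

with an explicit constant. Beyond this point, two scalar equations determine both optimal errors. This answers **Question 1**.

The answer to **Question 2** is that all of it can be achieved. The method counts pairs with an exponentially decaying window, normalizes by word frequencies, and subtracts a diagonal penalty.

The method takes no logarithms of pair counts. In our regime only an $O(d^2/n)$ fraction of word pairs ever occur within $L$ steps of each other. For $d\ll\sqrt n$, almost every entry of the usual empirical PMI matrix is therefore undefined.

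## 3 Generative model

The word vectors $v_w\sim N(0,s_w^2I_d)$, $w\in[n]$, are independent. Independently of them, the context follows the stationary walk

$$c_{t+1}=\rho c_t+\sqrt{1-\rho^2}\,\zeta_t,\qquad \rho=e^{-1/L},$$

where $c_1,\zeta_1,\zeta_2,\dots$ are independent $N(0,I_d/d)$ vectors. Given the vectors and contexts, the words $w_t$ are independent, with

$$\Pr[w_t=w]=\pi_w(c_t),\qquad \pi_w(c)=\frac{e^{\langle v_w,c\rangle}}{Z_c},\qquad Z_c=\sum_{w}e^{\langle v_w,c\rangle}.\tag{3.1}$$

The learner sees one text $w_{\le T}=(w_1,\dots,w_T)$.

**Model details:** Fix $\alpha,\beta,\epsilon_0>0$ and $\kappa\ge1$. We let $n\to\infty$ with

$$d/\log^4n\to\infty,\qquad d\le n^{1-\epsilon_0},\qquad L=\beta d,\qquad T=\lfloor\alpha nd\rfloor .$$

The scales $s_w\in[1/\kappa,\kappa]$ are deterministic, and their empirical law converges to the law of a random variable $s$. Scales drawn i.i.d. satisfy this almost surely. Our lower bounds allow the learner to know every $s_w$. Our method uses only the law of $s$, together with $d,\beta,\kappa$.

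The prior and the emission rule are those of Arora et al., with scales bounded away from zero. They allow a class of walks, but an exact answer requires a specific one. We use the Gaussian autoregressive walk, as do Xu et al. (2023) at a different speed. Our steps have length about $\sqrt{2/(\beta d)}$, the order allowed in Arora et al. (2016).

## 4 The learning curve

**Notation** Let $Z=\sum_we^{s_w^2/2}$. Then $p_w=e^{s_w^2/2}/Z$ is the asymptotic frequency of $w$. Put

$$y_w=np_ws_w^2,\qquad y=\frac{s^2e^{s^2/2}}{\mathbb E e^{s^2/2}},\qquad \mu_*=\mathbb Ey,\qquad \alpha_c=\frac1{\beta\,\mathbb Ey^2}.$$

For $g,m\ge0$ define

$$F(g)=\mathbb E\frac{\alpha y^2g}{1+\alpha yg},\quad \omega(m)=\sqrt{1+2\beta m},\quad \Gamma(m)=1-\frac1{\omega(m)},\quad \varphi(m)=\frac{(\omega(m)-1)^2}{4\beta}.$$

Note that $\varphi'=\Gamma/2$. Let $(\gamma,\mu)$ be the largest solution of

$$\mu=F(\gamma),\qquad\gamma=\Gamma(\mu).\tag{4.1}$$

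The map $\Gamma\circ F$ is increasing, bounded and strictly concave. It vanishes at zero, where its slope is $\alpha/\alpha_c$. Thus $\gamma=\mu=0$ for $\alpha\le\alpha_c$. For $\alpha>\alpha_c$ both are positive, smooth and increasing in $\alpha$, and

$$\Gamma'(\mu)F'(\gamma)<1.\tag{4.2}$$

Both are continuous at $\alpha_c$. We write $H$ for entropy in nats.

**Theorem 1** *Let $u_w\in\mathbb R^d$ be the embeddings built from counts in Section 5. For every $\alpha>0$ the following hold.*

*(i) The embeddings compute the posterior mean:*

$$\frac1d\,\mathbb E\sum_{w,w'}p_wp_{w'}\Big(\mathbb E\big[\langle v_w,v_{w'}\rangle\mid w_{\le T}\big]-\langle u_w,u_{w'}\rangle\Big)^2\to0 .$$

*(ii) Over all matrices $M$ and all embeddings $u'_w\in\mathbb R^d$ computed from the text,*

$$\inf_M\frac1d\,\mathbb E\sum_{w,w'}p_wp_{w'}\big(\langle v_w,v_{w'}\rangle-M_{ww'}\big)^2\to\mu_*^2-\mu^2,$$

$$\inf_{u'}\frac1d\,\mathbb E\min_{O\text{ orthogonal}}\sum_wp_w\|v_w-Ou'_w\|^2\to\mu_*-\mu .$$

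*The embeddings $u_w$ attain both limits.*

*(iii) There is a random orthogonal $O$ such that, for every continuous $\psi$,*

$$\frac1{nd}\,\mathbb E\sum_w\psi(s_w)\|v_w-Ou_w\|^2\to\mathbb E\frac{\psi(s)\,s^2}{1+\alpha\gamma y}.$$

Part (iii) says that words of scale $s$, which occur about $N=\alpha yd/s^2$ times, have relative squared error $d/(d+\gamma s^2N)$.

**Theorem 2** *For every $\alpha>0$, the least expected log loss of any next-word predictor is*

$$H(w_{T+1}\mid w_{\le T})=H(p)-\frac{\big(\sqrt{1+2\beta\mu}-1\big)^2}{4\beta}+o(1).$$

*For every $\delta>0$, the polynomial-time predictor of Section 5 comes within $\delta+o(1)$ of this value.*

For $\alpha\le\alpha_c$, then, no method asymptotically beats the zero embedding or the unigram model. For $\alpha>\alpha_c$, counts beat both by the largest possible margin.

Equations (4.1) have a simple reading, which the proof does not rely on. If the embeddings carry signal $\mu$, a Kalman smoother recovers a fraction $\Gamma(\mu)$ of each context. If a fraction $\gamma$ of each context is known, averaging over a word's occurrences gives embeddings with signal $F(\gamma)$.

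The proof, given in full in the supplementary material, has three ingredients.

1. A random matrix calculation shows that our embeddings have signal $\mu$.
2. Any estimate of the inner products yields a language model. Ours saves $\varphi(\mu)$ nats per word over the unigram model.
3. On a text of $And$ words, no coding scheme saves more than $nd\big(\int_0^A\varphi(\mu(a))\,da+\epsilon_A\big)$ nats, where $\epsilon_A\to0$ as $A\to\infty$.

Our method exhausts the budget in the third statement. An improvement at one value of $\alpha$ would persist over an interval and exceed that budget. This use of a conserved area comes from coding theory (Méasson et al., 2008). Deshpande and Montanari (2014) applied it to sparse PCA.

## 5 Training method

**Embeddings** Let $\hat p_w$ be the empirical frequency of $w$, clamped to $[e^{-\kappa^2}/n,e^{\kappa^2}/n]$, and let $\hat P=\operatorname{diag}(\hat p)$. Let $\hat s_w^2=2\log(n\hat p_w\mathbb Ee^{s^2/2})$, clamped to $[\kappa^{-2},\kappa^2]$. With $\omega_*=\omega(\mu_*)$, form the weighted counts

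$$X_{ww'}=\sum_{t,t'\le T}e^{-\omega_*|t-t'|/L}\,\mathbf 1\{w_t=w,\ w_{t'}=w'\}$$

and the matrix

$$R=\frac1{\omega_*T}\,\hat P^{-1/2}\Big(X-\frac{X\mathbf 1\mathbf 1^\top X}{\mathbf 1^\top X\mathbf 1}\Big)\hat P^{-1/2}-\operatorname{diag}\Big(\frac d{T\hat p_w\hat s_w^2}\Big).\tag{5.1}$$

Let the columns of $\Psi$ be the top $d$ orthonormal eigenvectors of $R$. The embeddings $u_w$ are the rows of $U=\sqrt\mu\,\hat P^{-1/2}\Psi$.

The frequency normalization is familiar from canonical correlation analysis (Stratos et al., 2015). The diagonal term is akin to that of the Bethe Hessian (Saade et al., 2014).

**Prediction** Put $\omega=\omega(\mu)$ and $a_j=\frac{2}{(1+\omega)d}e^{-\omega j/L}$ for $1\le j\le d^2$. The predictor takes a matrix $M$, biases $b_w$ and a large constant $\bar b$. Let $M^\flat$ be $M$ with all entries of absolute value above $d^{0.9}$ set to zero. To predict $w_{t+1}$, use

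$$\ell_w=\sum_ja_j\big(M^\flat_{w,w_{t+1-j}}-(M^\flat\hat p)_w\big),\qquad q(w)\propto\hat p_we^{f_w}.\tag{5.2}$$

Here $f_w$ is $\ell_w-b_w$ clipped to $[-\bar b^2,\bar b^2]$ if $b_w\le\bar b$, and $f_w=0$ otherwise.

For Theorem 2 with $\alpha>\alpha_c$, we train on the first $\lfloor\alpha'nd\rfloor$ words, with $\alpha'$ slightly below $\alpha$ and $\mu=\mu(\alpha')$. We take

$$M=UU^\top,\qquad b_w=\frac{\varphi(\mu)\|u_w\|^2}{\mu d}.\tag{5.3}$$

Apart from the truncations, each word is scored against a moving average of recent embeddings. This is a steady-state Kalman filter, a device applied to text by Belanger and Kakade (2015). For $\alpha\le\alpha_c$ we take $q\propto\hat p$.

## 6 An example, and the scope of the results

If $s\equiv1$, then $\alpha_c=1/\beta$. Above the threshold, (4.1) reduces to $(1+\alpha)\omega^2+\omega=\alpha(1+2\beta)$. For $\beta=4$ the exact limits are as follows.

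| Words of text per parameter, $\alpha$ | $\le1/4$ | $6/5$ | $35/11$ | $\to\infty$ |
|---|---|---|---|---|
| Least relative embedding error | $1$ | $5/8$ | $11/32$ | $0$ |
| Nats saved over the unigram model | $0$ | $1/16$ | $9/64$ | $1/4$ |

In general, $\varphi(\mu_*)-\varphi(\mu)\sim1/(2\alpha)$ as $\alpha\to\infty$. This is the classical excess loss $nd/(2T)$.

Our theorems concern the model, and we report no experiments. They control average errors rather than individual analogy queries. Bounded scales give a bounded range of word frequencies, as in Arora et al. We make no optimality claim for word2vec or GloVe.

# Supplementary Material: Proofs

## A Proofs of Theorems 1 and 2

For matrices, $\|\cdot\|$ and unqualified error terms refer to the operator norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Let $V$ have rows $v_w$, and put

$$P=\operatorname{diag}(p),\quad\tilde V=P^{1/2}V,\quad G=\tilde V\tilde V^\top,\quad\Pi=\Psi\Psi^\top,\quad D_\psi=\operatorname{diag}(\psi(s_w)).$$

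By Lemma 8 below, $\tilde V^\top\tilde V=\mu_*I+o_P(1)$ and all moments of $\|G\|$ are bounded. Hence convergence in probability implies convergence in mean for quantities bounded by a polynomial in $\|G\|$. The lemma also gives $\hat p_w=(1+O(d^{-1/3}))p_w$ for all $w$, with probability $1-o(1)$.

We deduce the theorems from three propositions, proved in Sections A.1–A.3.

**Proposition 3** *Let $\alpha>\alpha_c$, let $\psi$ be continuous, and put $F_\psi(g)=\mathbb E\frac{\psi(s)\alpha y^2g}{1+\alpha yg}$. Then*

$$\|\tilde V^\top D_\psi\Pi\tilde V-F_\psi(\gamma)I\|_F=o_P(\sqrt d).$$

*In particular, $\|\tilde V^\top\Pi\tilde V-\mu I\|_F=o_P(\sqrt d)$.*

The Riemann sums $\sum_ja_j\rho^j$, $d\sum_ja_j^2$ and $\sum_{i,j}a_ia_j\rho^{|i-j|}$ converge respectively to

$$e_1=\frac{2\beta}{(1+\omega)^2},\qquad e_2=\frac{e_1}\omega,\qquad e_3=\frac{4\beta^2}{\omega(1+\omega)^3}.$$

Since $2\beta\mu=\omega^2-1$,

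$$e_1=e_2+\mu e_3,\qquad e_1\mu^2/2=\varphi(\mu).\tag{A.1}$$

For an $n\times n$ matrix $M$, let $\tilde M=P^{1/2}MP^{1/2}$ and define

$$m_w=\frac1d\sum_{w'}p_{w'}M_{ww'}^2,\qquad z_w=\sum_{w'}p_{w'}M_{ww'}v_{w'},\qquad b^*_w=\frac{e_2m_w+e_3\|z_w\|^2/d}2,$$

$$\operatorname{Gain}(\tilde M)=\frac1d\Big(e_1\langle\tilde M,G\rangle-\frac{e_2}2\|\tilde M\|_F^2-\frac{e_3}2\operatorname{tr}\tilde MG\tilde M^\top\Big).$$

**Proposition 4** *Let $M$ and $b$ be functions of $(V,w_{\le T})$. Assume that always $\|\tilde M\|=O(1)$ and $\|\tilde M\|_F^2=O(d)$, and that $\sum_wp_w|b_w-b_w^*|=o_P(1)$. For every $\delta>0$ there is $\bar b$ such that the predictor (5.2) satisfies, uniformly in $t\ge T+2d^2$,*

$$\mathbb E[-\log q(w_{t+1})]\le H(p)-\mathbb E\operatorname{Gain}(\tilde M)+\delta+o(1).$$

**Proposition 5** *For $\alpha>\alpha_c$,*

$$\limsup\frac{TH(p)-H(w_{\le T})}{nd}\le\alpha\varphi(\mu_*)-\frac12\mathbb E\log\frac y{\mu_*-\mu}.$$

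**Proof** [Proof of Theorem 2]
Let $\Delta_t=H(p)-H(w_{t+1}\mid w_{\le t})$. By stationarity, $\Delta_t$ is nondecreasing. Lemma 8(a) gives $\mathbb E[-\log p_{w_1}]=H(p)+o(1)$. Thus $\Delta_t\ge-o(1)$, and the predictor $q\propto\hat p$ has loss $H(p)+o(1)$.

*Achievability.* Proposition 3 and (A.1) give

$$\mathbb E\operatorname{Gain}(\mu\Pi)\to e_1\mu^2-\tfrac12\mu^2(e_2+\mu e_3)=\varphi(\mu).\tag{A.2}$$

This also holds trivially when $\mu=0$.

Now let $\alpha>\alpha_c$, and take $M,b$ from (5.3). With $\tilde U=P^{1/2}U=\sqrt\mu\Psi+o_P(1)$, we have $\tilde M=\mu\Pi+o_P(1)$ and

$$m_w=u_w^\top\tilde U^\top\tilde Uu_w/d,\qquad\|z_w\|^2=u_w^\top\tilde U^\top G\tilde Uu_w .$$

The matrices $\Psi^\top G\Psi$ and $\tilde V^\top\Pi\tilde V$ have the same eigenvalues. Hence $b_w^*-b_w=u_w^\top Qu_w/d$ for a symmetric $Q$ with $\|Q\|_F=o_P(\sqrt d)$. It follows that

$$\sum_wp_w|b_w-b_w^*|\le\operatorname{tr}(|Q|\tilde U^\top\tilde U)/d=o_P(1).$$

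So Proposition 4 applies. Using it with $\alpha'\uparrow\alpha$ gives the claimed loss of our predictor. For every $a>0$ we obtain

$$\liminf\Delta_{\lfloor and\rfloor}\ge\varphi(\mu(a)).\tag{A.3}$$

*The area.* Consider

$$\mathcal I=\alpha\varphi(\mu)+\frac{\alpha\gamma}2(\mu_*-\mu)-\frac12\mathbb E\log(1+\alpha\gamma y).$$

By (4.1), $\mu_*-\mu=\mathbb E[y/(1+\alpha\gamma y)]$ and $\varphi'(\mu)=\gamma/2$. At the solution, the partial derivatives of $\mathcal I$ in $\gamma$ and $\mu$ therefore vanish, and its partial derivative in $\alpha$ is $\varphi(\mu)$. Since $\mathcal I=0$ for $\alpha\le\alpha_c$, we have $\mathcal I=\int_0^\alpha\varphi(\mu(a))\,da$.

As $\alpha\to\infty$, $\gamma$ stays bounded below and $\alpha\gamma(\mu_*-\mu)\to1$. By Taylor's theorem, the first two terms of $\mathcal I$ sum to $\alpha\varphi(\mu_*)+O(1/\alpha)$. The last term is $-\frac12\mathbb E\log\frac y{\mu_*-\mu}+o(1)$. Proposition 5 and the chain rule now give

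$$\limsup\frac1{nd}\sum_{t<\lfloor And\rfloor}\Delta_t\le\int_0^A\varphi(\mu(a))\,da+\epsilon_A,\qquad\lim_{A\to\infty}\epsilon_A=0.\tag{A.4}$$

*No improvement is possible.* Let $S$ be any discrete random variable with $H(S)=o(nd)$. Put $\Delta_t^S=H(p)-H(w_{t+1}\mid w_{\le t},S)\ge\Delta_t$. Conditioning on $S$ lowers the entropy of the text by at most $H(S)$, so (A.4) also holds for $\Delta^S_t$. We claim that

$$\limsup_n\ \inf_{t\ge T+2d^2}\Delta_t^S\le\varphi(\mu(\alpha)).\tag{A.5}$$

Suppose not. Recall that $d^2=o(nd)$ and that $\mu(\cdot)$ is continuous. Then, along a subsequence and for some $\delta>0$,

$$\liminf\Delta^S_{\lfloor and\rfloor}\ge\varphi(\mu(a))+\delta\qquad\text{for all }a\in(\alpha,\alpha+\delta).$$

For all other $a$ we have (A.3). Fatou's lemma gives $\epsilon_A\ge\delta^2$ for all large $A$, a contradiction.

Take $S$ constant. By monotonicity, (A.5) gives $\limsup\Delta_T\le\varphi(\mu)$, which matches (A.3). ∎

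**Proof** [Proof of Theorem 1]
(i) Let $\bar G=\mathbb E[G\mid w_{\le T}]$. The event $\mathbb E[\|G\|\mid w_{\le T}]\le\mu_*+1$ has probability $1-o(1)$. Put $E=\bar G-\mu\Pi$ on this event and $E=0$ elsewhere. Since $\|G\|_F\le\sqrt d\|G\|$, we have $\|E\|=O(1)$ and $\|E\|_F^2=O(d)$.

Take $\tilde M=\mu\Pi+\eta E$, which is a function of the text. The gain is affine in $G$, so we may replace $G$ by $\bar G$ in its expectation. After this replacement, (A.1) shows that the coefficient of $\eta$ in $d\cdot\operatorname{Gain}$ is

$$\langle E,\ e_1\bar G-e_2\mu\Pi-e_3\mu\Pi\bar G\rangle=\langle E,(e_1I-e_3\mu\Pi)E\rangle\ge e_2\|E\|_F^2 .$$

The coefficient of $\eta^2$ is $O(\|E\|_F^2)$. For a small fixed $\eta>0$, (A.2) therefore gives

$$\mathbb E\operatorname{Gain}(\tilde M)\ge\varphi(\mu)+\frac{\eta e_2}{2d}\mathbb E\|E\|_F^2-o(1).$$

Let $b_w$ be $b_w^*$ rounded to a multiple of $1/n$ and capped at $n^2$. The cap is inactive when $\|G\|=O(1)$, since then $b^*_w=O(m_w)=O(n)$. The variable $S=(b_w)_w$ has entropy $O(n\log n)=o(nd)$, and the predictor (5.2) is a function of $(w_{\le t},S)$. Proposition 4 and (A.5) force $\mathbb E\|E\|_F^2=o(d)$.

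By uniform integrability,

$$\mathbb E\|\bar G-\mu\Pi\|_F^2=o(d).\tag{A.6}$$

This proves (i), because $\mathbb E\|\tilde U\tilde U^\top-\mu\Pi\|_F^2=o(d)$.

(ii) The posterior mean minimizes the first error, and

$$\mathbb E\|G-\bar G\|_F^2=\mathbb E\|G\|_F^2-\mathbb E\|\bar G\|_F^2=(\mu_*^2-\mu^2+o(1))d.$$

By (i), $UU^\top$ attains this value.

Given another embedding $U'$, let $\Pi'$ be a rank-$d$ orthogonal projection, computed from the text, whose range contains that of $P^{1/2}U'$. For every alignment $O$, the error of $U'$ is at least $\operatorname{tr}G-\operatorname{tr}\Pi'G$. By (A.6),

$$\mathbb E\operatorname{tr}\Pi'G=\mathbb E\operatorname{tr}\Pi'\bar G\le(\mu+o(1))d.$$

This is the second lower bound. The matching upper bound is the case $\psi=1$ of (A.7) below.

(iii) Suppose $\mu>0$. By Proposition 3 and the polar decomposition, $\|\Psi^\top\tilde V-\sqrt\mu\,O^\top\|_F=o_P(\sqrt d)$ for some orthogonal $O$. Hence $\|\tilde UO^\top-\Pi\tilde V\|_F=o_P(\sqrt d)$.

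Both $\mathbb E\operatorname{tr}D_\psi\Pi G\Pi$ and $\mathbb E\operatorname{tr}D_\psi\Pi G$ equal $\mu\,\mathbb E\operatorname{tr}D_\psi\Pi+o(d)$, by (A.6). The second is $dF_\psi(\gamma)+o(d)$, by Proposition 3. Expanding $\operatorname{tr}D_\psi(I-\Pi)G(I-\Pi)$ gives

$$\frac1d\mathbb E\sum_wp_w\psi(s_w)\|v_w-Ou_w\|^2\to\mathbb E[\psi(s)y]-F_\psi(\gamma)=\mathbb E\frac{\psi(s)y}{1+\alpha\gamma y}.\tag{A.7}$$

This limit is immediate when $\mu=0$. Replacing $\psi$ by $\psi s^2/y$ gives (iii). ∎

**Notation for the remaining proofs** Let $C$ have rows $c_1,\dots,c_T$. Let $Y$ be the $n\times T$ matrix whose column $Y_t$ is the indicator of $w_t$. Define $\tilde\pi$, $\theta$ and $r$ by

$$\tilde\pi_w(c)=e^{\langle v_w,c\rangle}/Z,\qquad\pi=\theta\tilde\pi,\qquad\tilde\pi(c)=p+PVc+P^{1/2}r(c).$$

A subscript $t$ on these quantities means evaluation at $c_t$. Finally, put

$$\Sigma_\omega=(e^{-\omega|t-t'|/L})_{t,t'\le T},\qquad\Sigma=\Sigma_1,\qquad K_m=(d\Sigma^{-1}+mI)^{-1},\qquad K=K_{\mu_*}.$$

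### A.1 Analyzing the co-occurrence matrix

**Proof** [Proof of Proposition 3]
All estimates hold with probability $1-o(1)$.

*Step 1: a spiked model.* Introduce independent random signs $\varepsilon_t$, and put $\xi_t=Y_t-\pi_t+\varepsilon_t\pi_t$. Given $(V,C)$, these vectors are independent and centered, with covariance $\operatorname{diag}(\pi_t)$. Let $k_t$ be column $t$ of $K^{1/2}$, and define

$$N=\sqrt{\tfrac dT}\sum_tP^{-1/2}\xi_tk_t^\top,\qquad\tilde C=\sqrt{\tfrac dT}K^{1/2}C,\qquad A_0=\tilde V\tilde C^\top+N,$$

$$\Lambda=\operatorname{diag}\big(1/(\alpha y_w)\big),\qquad R_0=A_0A_0^\top-\Lambda .$$

We apply Lemma 6, conditionally on $(V,C)$, to $W=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. Its summands have norm $O(d^{-1/2})$, since $\|k_t\|^2\le1/d$. By Lemma 8(a),

$$\|\operatorname{Cov}W\|\le\frac{2d}T\|K\|\max_{w,t}\frac{\pi_w(c_t)}{p_w}=O(n^{-1+\epsilon_0/2})=o(1/d).$$

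Let $\mathcal S(Q)=\mathbb E[WQW\mid V,C]$. Take deterministic positive semidefinite $Q_1,Q_2$ of bounded norm, with $Q_1$ diagonal. Then $\mathcal S(Q_1\oplus Q_2)$ is block diagonal, with blocks

$$\operatorname{diag}_w\Big(\frac dT\sum_tk_t^\top Q_2k_t\frac{\pi_w(c_t)}{p_w}\Big),\qquad\frac dT\sum_t\Big(\sum_w(Q_1)_{ww}\frac{\pi_w(c_t)}{p_w}\Big)k_tk_t^\top .$$

Lemma 8(a,b) gives, in the semidefinite order,

$$\mathcal S(Q_1\oplus Q_2)=\big(\tfrac dT\operatorname{tr}KQ_2\pm o(1)\big)I\ \oplus\ \big(\tfrac dT\operatorname{tr}Q_1\pm o(1)\big)K.\tag{A.8}$$

*Step 2: its resolvent.* Fix $g\neq\gamma$ close to $\gamma$, and put $m=F(g)$ and $\lambda=1+g-\Gamma(m)$. By (4.2), $\Gamma'(m)F'(g)<1$, and $\lambda$ increases strictly through $1$ as $g$ passes $\gamma$. Take

$$\Theta=(\Lambda+gI)^{-1}\oplus K^{-1}K_m .$$

The second block equals $I+(\mu_*-m)K_m$, and its inverse is $I-(\mu_*-m)K$. So $\Theta$ and $\Theta^{-1}$ are bounded.

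We have $\frac dT\operatorname{tr}(\Lambda+gI)^{-1}\to\mu_*-m$. Thus (A.8) and Lemma 7 give

$$\Theta^{-1}+\mathcal S(\Theta)=\Omega+o(1),\qquad\Omega=(\Lambda+\lambda I)\oplus I .$$

Next let $\Phi(Q)=\mathcal S(\Theta Q\Theta)$. Since $\frac dT\operatorname{tr}(\Lambda+gI)^{-2}\to F'(g)$, the same estimates give, for fixed $h>0$,

$$\Phi(I\oplus hK)\preceq(h\Gamma'(m)+o(1))I\oplus(F'(g)+o(1))K .$$

With $h=\sqrt{F'(g)/\Gamma'(m)}$, the right side is at most a constant less than one times $I\oplus hK$. Also $\Phi(I)\preceq O(1)(I\oplus hK)$, and $\Phi$ preserves order. So $\|\Phi^k(I)\|$ decays geometrically, and Lemma 6 applies.

Put $\mathcal R=(\Omega-W)^{-1}\succ0$ and $B=\tilde V\oplus\tilde C$. Lemmas 6, 7 and 8(c), with the identity $mK_m\Sigma=\Sigma-dK_m$, give

$$B^\top\mathcal RB=\frac mgI\oplus\frac{\Gamma(m)}mI+o(1),\qquad\begin{pmatrix}D_\psi\tilde V\\0\end{pmatrix}^{\!\top}\mathcal RB=\Big(\frac{F_\psi(g)}gI,\ 0\Big)+o(1).\tag{A.9}$$

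*Step 3: its top eigenspace.* With $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, we have

$$\mathcal R^{-1}-BJB^\top=\begin{pmatrix}\Lambda+\lambda I&-A_0\\-A_0^\top&I\end{pmatrix}.$$

The Schur complement of the lower block is $\lambda I-R_0$. By (A.9), the nonzero eigenvalues of $\mathcal R^{1/2}BJB^\top\mathcal R^{1/2}$ are $\pm\sqrt{\Gamma(m)/g}+o(1)$, with $d$ of each sign.

Moreover, $\Gamma(m)/g>1$ for $g<\gamma$, and $\Gamma(m)/g<1$ for $g>\gamma$. By Sylvester's law of inertia, $R_0$ has exactly $d$ eigenvalues above $\lambda$ in the first case and none in the second. So its top $d$ eigenvalues tend to $1$, and a constant gap separates them from the others. Let $\Pi_0$ be the projection onto their eigenspace.

The identity $(\mathcal R^{-1}-BJB^\top)^{-1}B=\mathcal RB(I-JB^\top\mathcal RB)^{-1}$ and (A.9) yield

$$\tilde V^\top D_\psi(\lambda I-R_0)^{-1}\tilde V=\frac{F_\psi(g)/g}{1-\Gamma(m)/g}I+o(1)=\frac{F_\psi(g)}{\lambda-1}I+o(1).$$

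For $g>\gamma$, the gap gives $(\lambda-1)(\lambda I-R_0)^{-1}=\Pi_0+O(\lambda-1)+o(1)$. Letting $n\to\infty$ and then $g\downarrow\gamma$, we obtain

$$\tilde V^\top D_\psi\Pi_0\tilde V=F_\psi(\gamma)I+o_P(1).\tag{A.10}$$

*Step 4: returning to the counts.* Let $\|Q\|_{(d)}$ be the Euclidean norm of the $d$ largest singular values of $Q$. Equivalently, it is the maximum of $\|\Pi'Q\|_F$ over rank-$d$ orthogonal projections $\Pi'$.

Put $A=\sqrt{d/T}\,P^{-1/2}(Y-p\mathbf 1^\top)K^{1/2}$. The identity

$$Y_t-p-PVc_t-\xi_t=(\theta_t-1)p+(\theta_t-1)PVc_t+\theta_tP^{1/2}r_t-\varepsilon_t\pi_t$$

splits $A-A_0$ into four matrices. We bound them using Lemma 8.

- The first has squared Frobenius norm $O(d/T)\sum_t(\theta_t-1)^2=o(d)$.
- The second has operator norm $o(1)$, since $\|\tilde V\|$ and $\sqrt{d/T}\|C\|$ are bounded.
- For the third, the sum of the fourth powers of the singular values is at most $O(d^2/T^2)\sum_{t,t'}\langle r_t,r_{t'}\rangle^2$. By Lemma 8(d), this is $O_P(1+d^2/n)=o_P(d)$.
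- The fourth has squared Frobenius norm whose mean over the signs is at most $\frac1T\sum_{t,w}\pi_w(c_t)^2/p_w=O_P(1)$.

Using Cauchy–Schwarz for the third matrix, we get $\|A-A_0\|_{(d)}=o_P(\sqrt d)$.

Now put $\hat K=\Sigma_{\omega_*}/(d\omega_*)$ and $\hat K^\circ=\hat K-\hat K\mathbf 1\mathbf 1^\top\hat K/(\mathbf 1^\top\hat K\mathbf 1)$. The first term of (5.1) is $\frac dT\hat P^{-1/2}Y\hat K^\circ Y^\top\hat P^{-1/2}$. Since $\hat K^\circ\mathbf 1=0$, we may replace $Y$ by $Y-p\mathbf 1^\top$ in it.

We have $0\preceq\hat K^\circ\preceq\hat K$, and the difference has rank one. By Lemma 7, $\hat K^\circ=K^{1/2}Q^2K^{1/2}$ for a bounded $Q\succeq0$ with all but $O(1)$ eigenvalues equal to $1+o(1)$. Therefore

$$R=\hat A\hat A^\top-\Lambda+o(1),\qquad\hat A=\hat P^{-1/2}P^{1/2}AQ .$$

Since $\|A_0\|=O(1)$, it follows that $\|\hat A-A_0\|_{(d)}=o_P(\sqrt d)$. So $\operatorname{tr}\Pi'R=\operatorname{tr}\Pi'R_0+o_P(d)$, uniformly in $\Pi'$. As $\Pi$ maximizes $\operatorname{tr}\Pi'R$,

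$$\tfrac12\,\mathrm{gap}\cdot\|\Pi-\Pi_0\|_F^2\le\operatorname{tr}\Pi_0R_0-\operatorname{tr}\Pi R_0=o_P(d).$$

Together with (A.10), this proves the proposition. ∎

The next lemma rests on the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3), which builds on Bandeira et al. (2023). We use the following form.

Let $W$ be a sum of independent centered symmetric matrices of size $n'$, each of norm at most $r_0$. Put $\sigma^2=\|\mathbb EW^2\|$ and $v^2=\|\operatorname{Cov}W\|$, where $\operatorname{Cov}W$ is the covariance matrix of the entries. Write the Gaussian matrix with this covariance as $\sum_ig_iA_i$, with $g_i$ independent standard normals. Let $W_{\rm free}=\sum_iA_i\otimes\mathsf s_i$ for a free semicircular family $(\mathsf s_i)$. Then for any deterministic symmetric $Q$, with probability at least $1-2n'e^{-x}$, every eigenvalue of $Q-W$ lies within

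$$O\big(\sqrt{v\sigma}\log^{3/4}n'+v\sqrt x+r_0^{1/3}\sigma^{2/3}x^{2/3}+r_0x\big)\tag{A.11}$$

of the spectrum of $Q\otimes1-W_{\rm free}$.

Bandeira et al. (2024) use this theory to locate outlying eigenvalues. The factorization below is a standard route to the upper bound in Lehner's (1999) formula.

**Lemma 6** *Let $W$ be as above, with $n\le n'\le n^{O(1)}$, $\sigma=O(1)$, $r_0=O(d^{-1/2})$ and $v^2=o(1/d)$. Put $\mathcal S(Q)=\mathbb EWQW$. Let $\Theta\succ0$ be deterministic, with $\Theta$ and $\Theta^{-1}$ bounded. Suppose that for $\Phi(Q)=\mathcal S(\Theta Q\Theta)$ the norms $\|\Phi^k(I)\|$ decay geometrically, uniformly in $n$. Put $\Omega=\Theta^{-1}+\mathcal S(\Theta)$.*

*Then with probability $1-o(1)$ the spectrum of $\Omega-W$ lies in a fixed compact subset of $(0,\infty)$. For every deterministic $B$ of bounded norm with $O(d)$ columns,*

$$B^\top(\Omega-W)^{-1}B=B^\top\Theta B+o_P(1).$$

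**Proof** With $x=2\log n'$, the error (A.11) is $o(1)$, because $d/\log^4n\to\infty$.

Realize $\mathsf s_i=l_i+l_i^*$ on the full Fock space, where $l_i^*l_j=\delta_{ij}$. Put $\mathcal L=\sum_iA_i\otimes l_i$, and identify $Q$ with $Q\otimes1$. Then $\mathcal L^*Q\mathcal L=\mathcal S(Q)$, so

$$\Omega-W_{\rm free}=(1-\Theta\mathcal L)^*\,\Theta^{-1}(1-\Theta\mathcal L),\qquad\|(\Theta\mathcal L)^k\|^2=\|\Phi^k(I)\| .$$

Thus $1-\Theta\mathcal L$ is bounded and has a bounded inverse. The first claim follows from (A.11).

Next,

$$\|\mathcal L^*\Theta B\|^2=\|\mathcal S(\Theta BB^\top\Theta)\|\le v^2\operatorname{tr}\Theta BB^\top\Theta=o(1).$$

Hence $(1-\mathcal L^*\Theta)^{-1}B=B+o(1)$, and $B^\top(\Omega-W_{\rm free})^{-1}B=B^\top\Theta B+o(1)$.

To transfer this to $W$, we may assume $B^\top\Theta B=I$, by changing the basis of the range of $B$. Let $\tau$ range over a compact subset of $(0,\infty)\setminus\{1\}$. By the Woodbury identity, $\Omega-\tau BB^\top-W_{\rm free}$ has a uniformly bounded inverse.

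Apply (A.11) on a sufficiently fine finite net of values of $\tau$. With probability $1-o(1)$, the matrix $\Omega-\tau BB^\top-W$ is invertible for every $\tau$ in the compact set. So no such $1/\tau$ is an eigenvalue of $B^\top(\Omega-W)^{-1}B$. By the first claim, these eigenvalues lie in a fixed compact subset of $(0,\infty)$. They must therefore all tend to $1$. ∎

### A.2 From inner products to a language model

**Proof** [Proof of Proposition 4]

*Step 1: reductions.* The loss is always $\log n+O(\bar b^2)$, and the gain is $O(1+\|G\|)$. So for fixed $\bar b$ we may ignore events of probability $o(1)$.

The mutual information between $c_T$ and $c_{T+d^2}$ is $-\frac d2\log(1-\rho^{2d^2})=o(1)$. By the Markov property and Pinsker's inequality, we may replace the window and the predicted word by a fresh stationary text $w_{-d^2},\dots,w_0$ generated from the same $V$.

We now fix $V,M,b,\hat p$. By Lemma 8 and Markov's inequality, we may assume the following:

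- $\|\tilde V\|=O(1)$, and $\langle v_w,v_{w'}\rangle/d=s_w^2\mathbf 1\{w=w'\}+O(d^{-1/3})$ for all $w,w'$.
- $\hat p_w/p_w=1+O(d^{-1/3})$ for all $w$, and $\sum_wp_w|b_w-b_w^*|=o(1)$.
- The event $\mathcal E=\{\theta(c)=1+O(d^{-1/3})\}$ has probability at least $1-n^{-3}$ over $c$.
- $\|\mathbb E_c\,r(c)r(c)^\top\|_F^2=o(1/d)$. This follows from Lemma 8(d) with independent $c,c'$.

With probability $1-o(1)$, $\mathcal E$ holds for every context in the window.

For $\psi\in\mathbb R^n$, write $|\psi|_k^k=\sum_wp_w|\psi_w|^k$. We have $\mathbb E_c\tilde\pi_w=(1+O(d^{-1/3}))p_w$ and

$$\operatorname{Cov}_c(\tilde\pi_w,\tilde\pi_{w'})=\mathbb E\tilde\pi_w\,\mathbb E\tilde\pi_{w'}\,\big(e^{\langle v_w,v_{w'}\rangle/d}-1\big).$$

Separating the diagonal terms gives

$$\mathbb E\big[\langle\psi,\pi(c)-p\rangle^2;\mathcal E\big]=O\big(d^{-1/3}|\psi|_1^2+|\psi|_2^2/n\big).\tag{A.12}$$

*Step 2: linearizing the mean.* We have

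$$P^{-1/2}(\pi(c)-\hat p-PVc)=\theta r(c)+(\theta-1)(\sqrt p+\tilde Vc)+P^{-1/2}(p-\hat p).$$

Also $\mathbb E\|\tilde Mr\|^2\le\|\tilde M\|\,\|\tilde M\|_F\,\|\mathbb Err^\top\|_F=o(1)$. Since $(MPVc)_w=\langle z_w,c\rangle$, it follows that

$$\sum_wp_w\,\mathbb E\big[\big((M(\pi(c)-\hat p))_w-\langle z_w,c\rangle\big)^2;\mathcal E\big]=o(1).\tag{A.13}$$

Outside a set of words of $p$-mass $o(1)$, both the expectation in (A.13) and $|b_w-b_w^*|$ are uniformly $o(1)$. Call these words *regular*.

*Step 3: a central limit theorem.* Fix a regular $w$ with $b_w\le\bar b$. Constants in this step may depend on $\bar b$, so $m_w=O(1)$. Given the contexts, $\ell_w$ is a sum of independent terms of size $O(d^{-0.1})$.

Row $w$ of $M-M^\flat$ has $|\cdot|_1\le dm_w/d^{0.9}=O(d^{0.1})$ and $|\cdot|_2^2=O(d)$. By (A.12) and the bound on $\hat p$, its inner product with $\pi(c)-\hat p$ is $o(1)$ in mean square on $\mathcal E$. Since $\sum_ja_j=O(1)$, the conditional mean of $\ell_w$ is

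$$\Big\langle z_w,\sum_ja_jc_{-j}\Big\rangle+o_P(1).$$

Let $\psi$ be row $w$ of $M^\flat/\sqrt d$, centered under $p$. Then $|\psi|_2^2\le m_w$ and $|\psi|_4^4=O(d^{0.8})$. Applying (A.12) to $\psi$ and to its entrywise square shows that the conditional variance of $\ell_w$ is $e_2|\psi|_2^2+o_P(1)$.

Put $x_w=\langle v_w,c_0\rangle$. Expanding the conditional characteristic function to second order shows that $(\ell_w,x_w)$ is asymptotically centered Gaussian, uniformly in $w$. The approximating law has variances $\sigma_w^2$ and $s_w^2$ and covariance $\chi_w$, where

$$\sigma_w^2=e_2|\psi|_2^2+e_3\|z_w\|^2/d\le2b_w^*,\qquad\chi_w=e_1\langle z_w,v_w\rangle/d .$$

*Step 4: the loss.* Applying (A.12) to $\log(np_w)$ gives $\mathbb E[-\log p_{w_0}]=H(p)+o(1)$. The moment formulas of Step 1 give

$$\mathbb E\sum_w|\pi_w-\tilde\pi_w|=\mathbb E\Big|1-\sum_w\tilde\pi_w\Big|=o(1).$$

Using $\log x\le x-1$ for the normalizer of $q$, we obtain

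$$\mathbb E[-\log q(w_0)]\le H(p)-\sum_wp_w\,\mathbb E\big[e^{x_w-s_w^2/2}f_w-e^{f_w}+1\big]+o(1).\tag{A.14}$$

Consider a word from Step 3, and let $\zeta$ be standard normal. The variable $f_w$ is bounded, and $e^{x_w}$ is bounded in $L^2$. Gaussian tilting therefore gives

$$\mathbb Ee^{x_w-s_w^2/2}f_w=\mathbb E\operatorname{clip}(\sigma_w\zeta+\chi_w-b_w^*)+o(1).$$

Since $\sigma_w^2\le2b_w^*$, we also have $\mathbb Ee^{f_w}\le1+e^{-\bar b^2}+o(1)$.

For every word, $|\chi_w|=O(\sqrt{b_w^*})$, with a constant independent of $\bar b$. For the words of Step 3, then, $\sigma_w^2$, $|\chi_w|$ and $b_w^*$ are $O(\bar b)$, while clipping occurs at $\bar b^2$. If $\bar b$ is large, their expectations in (A.14) are at least $\chi_w-b_w^*-\delta-o(1)$.

A regular word with $b_w>\bar b$ contributes zero, and has $\chi_w-b_w^*\le0$ when $\bar b$ is large. Irregular words have total mass $o(1)$, bounded contributions, and $\chi_w-b_w^*\le O(1)$. The proof ends with the identity $\sum_wp_w(\chi_w-b_w^*)=\operatorname{Gain}(\tilde M)$. ∎

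### A.3 The entropy of the text

**Proof** [Proof of Proposition 5]
We bound the three terms of

$$H(w_{\le T})=H(w_{\le T}\mid V,C)+I(C;w_{\le T}\mid V)+I(V;w_{\le T}).$$

*Emissions.* Let $\bar v(c)=\sum_w\pi_w(c)v_w$. Given $c$ with $\|c\|\le2$, the vector $\sum_w\tilde\pi_w(c)v_w$ has total variance $O(d/n)$ and mean $\sum_wp_ws_w^2e^{s_w^2(\|c\|^2-1)/2}c$. With Lemma 8, this gives

$$\mathbb E\|\bar v(c)-\mu_*c\|^2=o(1),\qquad\mathbb E\sum_w\pi_w\|v_w\|^2=(\mu_*+o(1))d,\qquad\mathbb E\log Z_c=\log Z+o(1).$$

The exceptional events of that lemma do not affect these expectations, since the variables have polynomially bounded moments. As $H(p)=\log Z-\mu_*/2+o(1)$,

$$H(w_{\le T}\mid V,C)=T\,\mathbb E[\log Z_c-\langle c,\bar v(c)\rangle]=T\big(H(p)-\mu_*/2+o(1)\big).\tag{A.15}$$

*Contexts.* Write $Y^\top V=\mu_*C+\Xi+E$. Here $\Xi$ has rows $v_{w_t}-\bar v(c_t)$, which are independent and centered given $(V,C)$. The matrix $E$ is a function of $(V,C)$, and $\mathbb E\|E\|_F^2=o(T)$.

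Estimate $C$ by $\hat C=KY^\top V$. Since $I-\mu_*K=dK\Sigma^{-1}$ and $\mathbb ECC^\top=\Sigma$,

$$\mathbb E\|K^{-1/2}(I-\mu_*K)C\|_F^2=dT-\mu_*d\operatorname{tr}K .$$

Also $\mathbb E\|K^{1/2}\Xi\|_F^2\le(\mu_*+o(1))d\operatorname{tr}K$, and $d\operatorname{tr}K\le T$. Cross terms involving $\Xi$ vanish. Both $\mathbb E\langle(I-\mu_*K)C,E\rangle$ and $\mathbb E\|K^{1/2}E\|_F^2$ are $o(T)$. Hence

$$\mathbb E\|K^{-1/2}(C-\hat C)\|_F^2\le dT+o(T).$$

Bound the conditional differential entropy of $C$ by its cross-entropy against the Gaussian law with mean $\hat C$ and independent columns of covariance $K$. The prior columns have covariance $K_0$. By Lemma 7,

$$\begin{aligned}I(C;w_{\le T}\mid V)&\ge\frac d2\log\frac{\det K_0}{\det K}-o(T)=\frac d2\int_0^{\mu_*}\operatorname{tr}K_m\,dm-o(T)\\&=T\big(\mu_*/2-\varphi(\mu_*)-o(1)\big).\end{aligned}\tag{A.16}$$

*Word vectors.* The differential entropy of $\tilde V$ is $\frac d2\sum_w\log(2\pi ey_w/n)$. Given the text, express its columns in an orthonormal basis extending $\Psi$.

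The $d^2$ coordinates along $\Psi$ have total second moment $O(d)$. By Proposition 3, the other $(n-d)d$ coordinates have total second moment $(\mu_*-\mu+o(1))d$. Gaussians maximize entropy, so the conditional entropy is at most

$$\frac{nd}2\log\frac{2\pi e(\mu_*-\mu+o(1))}n+O(d^2\log n).$$

Since $d\log n=o(n)$,

$$I(V;w_{\le T})\ge\frac{nd}2\Big(\mathbb E\log\frac y{\mu_*-\mu}-o(1)\Big).\tag{A.17}$$

Adding (A.15)–(A.17) proves the proposition. ∎

## B Estimates for the window and the model

**Lemma 7** *Fix $m\ge0$ and let $\omega=\omega(m)$. Then $\|K_m\|=O(1)$, $(K_m)_{tt}\le1/d$, and*

$$\Sigma_\omega/(d\omega)=K_m^{1/2}(I+E)K_m^{1/2},$$

*where $E$ is the sum of a matrix of norm $o(1)$ and a matrix of rank at most two and norm at most one. Moreover, $\frac dT\operatorname{tr}K_m\to1-\Gamma(m)$. For $m>0$, $\frac dT\operatorname{tr}K_m^2\to\Gamma'(m)$.*

**Proof** The first two bounds follow from $K_m\preceq\Sigma/d$ and $\|\Sigma\|=O(L)$.

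Let $Q_1$ be the Laplacian of the path on $[T]$, and let $Q_2$ be the coordinate projection onto its endpoints. With $\varrho=e^{-\omega/L}$,

$$(1-\varrho^2)\Sigma_\omega^{-1}=\varrho Q_1+(1-\varrho)^2I+\varrho(1-\varrho)Q_2 .$$

Up to factors $1+o(1)$, the coefficients of $(Q_1,I,Q_2)$ are therefore

$$\Big(\frac{dL}2,\frac{\omega^2}{2\beta},\frac{d\omega}2\Big)\text{ in }d\omega\Sigma_\omega^{-1},\qquad\Big(\frac{dL}2,\frac1{2\beta}+m,\frac d2\Big)\text{ in }K_m^{-1}.$$

The first two coefficients agree, and $Q_1,I,Q_2$ are positive semidefinite. So $K_m^{1/2}(d\omega\Sigma_\omega^{-1})K_m^{1/2}$ is $I+o(1)$ plus a positive semidefinite matrix of rank at most two. Inverting gives the representation.

Taking traces gives $T/(d\omega)=(1+o(1))\operatorname{tr}K_m+O(1)$, which is the first limit. The functions $m\mapsto\frac dT\operatorname{tr}K_m$ are convex and have a differentiable limit. Their derivatives therefore converge for $m>0$, which is the second limit. ∎

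**Lemma 8** *Let $c\sim N(0,I/d)$ be independent of $V$. Let $\psi_w,\psi'_t$ be bounded deterministic numbers, and let $Q$ be a deterministic symmetric $T\times T$ matrix of bounded norm. For every fixed $k$, statements (a)–(c) hold with probability $1-O(n^{-k})$.*

*(a) $\sum_w\psi_w\pi_w(c)=\sum_w\psi_wp_w+O(d^{-1/3})$, $\theta(c)=1+O(d^{-1/3})$, and $\max_w\pi_w(c)/p_w\le n^{\epsilon_0/2}$.*

*(b) For all $w$, $\frac1T\sum_t\psi'_t\pi_w(c_t)/p_w=\frac1T\sum_t\psi'_t+O(d^{-1/3})$ and $\hat p_w/p_w=1+O(d^{-1/3})$.*

*(c) For all $w,w'$, $\langle v_w,v_{w'}\rangle/d=s_w^2\mathbf 1\{w=w'\}+O(d^{-1/3})$. Also*

$$\tilde V^\top\operatorname{diag}(\psi)\tilde V=\Big(\frac1n\sum_w\psi_wy_w\Big)I+o(1),\qquad\frac dTC^\top QC=\frac{\operatorname{tr}Q\Sigma}TI+o(1).$$

*In addition, all moments of $\|\tilde V\|$ are bounded, and the following holds.*

*(d) Let $c,c'$ be jointly Gaussian and independent of $V$, each with law $N(0,I/d)$ and with cross-covariance $\varrho I/d$. Then $\mathbb E\langle r(c),r(c')\rangle^2=O(\varrho^4+d^{-2}+n^{-1})$.*

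**Proof** Norms and inner products of Gaussian vectors have the accuracy stated in (c), except with probability $e^{-\Omega(d^{1/3})}$. This is smaller than any power of $1/n$. The same applies to $\|c\|^2=1+O(d^{-1/3})$.

For a standard Gaussian matrix $\Xi$ with $d$ columns and a symmetric $Q'$, the Hanson–Wright inequality and a net give

$$\|\Xi^\top Q'\Xi-(\operatorname{tr}Q')I\|=O(\sqrt d\,\|Q'\|_F+d\|Q'\|)$$

with probability $1-O(e^{-d})$. Take $Q'=\operatorname{diag}(\psi_wy_w/n)$ or $Q'=\Sigma^{1/2}Q\Sigma^{1/2}/T$. In both cases $\|Q'\|$ and $\|Q'\|_F^2$ are $O(1/n)$, which proves (c). The moment bound follows from Gaussian concentration of the operator norm.

Let $(x_i)_{i\le N}$ be centered Gaussian with bounded variances. The Gaussian Poincaré inequality in $L^j$ gives, for bounded coefficients and fixed $j\ge2$,

$$\Big\|\sum_i\psi_i(e^{x_i}-\mathbb Ee^{x_i})\Big\|_{L^j}=O\Big(\sqrt{N\|\operatorname{Cov}x\|}\Big).$$

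For (a), condition on $c$ and take $x_w=\langle v_w,c\rangle$. For (b), condition on $v_w$ and take $x_t=\langle v_w,c_t\rangle$, whose covariance has norm $O(d)$.

In both cases, the normalized sums with $\tilde\pi$ in place of $\pi$ have the stated means up to $O(d^{-1/3})$. Their fluctuations are $O(n^{-1/2})$ in every $L^j$, so Markov's inequality gives the estimates for $\tilde\pi$. The choice $\psi=1$ controls $\theta$, and the estimates for $\pi$ follow. The maximum in (a) is bounded by a Gaussian tail estimate. The claim about $\hat p$ follows from Chernoff's bound given $(V,C)$, since each count has conditional mean of order $d$.

For (d), write

$$\langle r(c),r(c')\rangle=\sum_wp_wh_w(\langle v_w,c\rangle)h_w(\langle v_w,c'\rangle),\qquad h_w(x)=e^{x-s_w^2/2}-1-x .$$

Given $c,c'$, the terms are independent, and the variance of the sum is at most $e^{O(1+\|c\|^2+\|c'\|^2)}/n$. Put $a=e^{s_w^2(\|c\|^2-1)/2}$, define $a'$ likewise from $c'$, and let $x=s_w^2\langle c,c'\rangle$. The product of the two $h_w$ factors has conditional mean

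$$aa'(e^x-1-x)+(a-1)(a'-1)(1+x).$$

In every fixed $L^j$, we have $\langle c,c'\rangle=O(|\varrho|+d^{-1/2})$ and $\|c\|^2-1=O(d^{-1/2})$. Every fixed exponential moment of $\|c\|^2$ is bounded for large $d$. Squaring and applying Hölder's inequality proves (d). ∎
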